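\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp Information-Theoretic Thresholds for\\ Recovery of Diffusion Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the leading constant, how many cascades are needed to find the $k$ parents of a node among $p$ candidates in a two-layer diffusion network. Park and Honorio proved a lower bound of order $k\log(p/k)$ for such an ensemble. We show that its true sample complexity is $\Theta(k^2\log p)$. As $k\to\infty$, the optimal error probability drops from one to zero at an explicit multiple of $k^2(\sqrt{\log k}+\sqrt{\log p})^2$ samples, and a linear-time algorithm attains this threshold. The result follows from a general threshold formula that covers all $k\le p/2$, weak and strong edges, and discrete and continuous time. This gives the sharp phase transition that Park and Honorio asked for, and rules out an $\mathcal{O}(k\log p)$ algorithm for their continuous-time ensemble. For continuous-time cascades on arbitrary graphs with independent seeds and comparable edges, we obtain the minimax rate $\Theta(k^2\log p)$.
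\end{abstract}

\section{Introduction}
News, products and viruses that spread through a social network leave a record of who was reached and when. The record rarely says who influenced whom, although tasks such as influence maximization \cite{kempe} take those links as input.

The network inference problem is to reconstruct the links from activation times alone \cite{gomez10,gomez11}. Its basic statistical question is how many cascades this takes. We answer the question, up to a factor $1+o(1)$, for the two-layer networks that Park and Honorio \cite{park} used to prove lower bounds.

\textbf{Basic diffusion model. }
The Independent Cascade (IC) model \cite{kempe} runs on a directed graph and starts from a random set of active seeds. A newly active node has one chance to activate each of its inactive out-neighbors, and all these trials are independent. In discrete time, a successful trial takes effect after one step. In continuous time \cite{gomez11}, it takes effect after a random delay, and a node becomes active at the earliest arrival. A sample lists the activation times in one cascade, with $\infty$ for the nodes that were never reached.

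\textbf{Related works. }
For $p$ nodes and at most $k$ parents per node, Netrapalli and Sanghavi \cite{netrapalli} showed under correlation decay that $\mathcal{O}(k^2\log p)$ discrete-time samples suffice, and that $\Omega(k\log(p/k))$ are needed. In continuous time, Abrahao et al.\ \cite{abrahao} obtained $\mathcal{O}(k^9\log^2k\log p)$ for single-source cascades, and Daneshmand et al.\ \cite{daneshmand} obtained $\mathcal{O}(k^3\log p)$ under an incoherence condition. Pouget-Abadie and Horel \cite{pouget} recover the parents from $\mathcal{O}(k\log p/(\alpha^3\gamma^2))$ discrete-time measurements, where $\alpha$ bounds the edge weights from below and $\gamma$ is a restricted eigenvalue. Park and Honorio \cite{park} proved lower bounds of order $k\log(p/k)$ in both time regimes; see \cite{ghoshal} for related bounds on noisy-OR networks. They left two questions open: whether $\mathcal{O}(k\log p)$ samples suffice in continuous time, and where the sharp phase transition lies.

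The two-layer problem is a form of noisy group testing with a Bernoulli design. General mutual information bounds for such problems appear in \cite{malyutov,atia,scarlett17}, and they give the threshold for bounded $k$. For $k$ polynomial in $p$, Chen and Scarlett \cite{chen} found the exact threshold for Bernoulli designs under symmetric noise. Coja-Oghlan et al.\ \cite{coja} treated general binary noise for constant-column and spatially coupled designs. In both works a test depends only on whether it contains a defective item. Noiseless threshold tests are studied in \cite{hofstad}. In a cascade, each active parent makes its own attempt, which corresponds to \emph{dilution} noise. For dilution, Arpino et al.\ \cite{arpino} proved bounds of order $k\log p/\theta$ for a small fixed success probability $\theta$, and Cheng et al.\ \cite{cheng} gave bounds for general monotone test functions. Neither work determines the leading constant.

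We first improve the bound of \cite{park} for all parameter values (Theorem~\ref{thm:fano}). This step is elementary, and its order is what \cite{arpino} would suggest. It does not conflict with \cite{pouget}, because the edge weights in \cite{park} are of order $1/k$. Our main result is the exact threshold (Theorem~\ref{thm:main}). To our knowledge, it is the first for cascades or dilution-type noise that allows $k$ to be any power of $p$. It also extends the Bernoulli-design threshold of \cite{chen} to asymmetric and count-dependent noise (Corollary~\ref{cor:strong}).

Several ideas in the proofs are borrowed. Lemma~\ref{lem:global} follows the information density method of \cite{scarlett17}. Recovering most of a set and then testing each withheld node is the scheme of Hajek, Wu and Xu \cite{hajek}. The converse looks for a harmful swap within a small group of true parents, as in \cite{chen}. The expression $\sqrt{\log k}+\sqrt{\log p}$ is familiar from Gaussian variable selection \cite{butucea}. Our main tool is a uniform conditional moment estimate (Lemma~\ref{lem:local}), which handles the dependence among parents in both directions of the proof.

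\section{Ensemble of Discrete-time Diffusion Networks}
We begin with the model and a finite-sample bound, and then locate the threshold.

\subsection{A two-layer network}
A source activates each of $p$ candidate nodes independently with probability $q$, so that $t_i\in\{1,\infty\}$. An unknown set $\pi$ of $k$ candidates are the parents of a child node, whose activation time is $y\in\{2,\infty\}$. Each active parent succeeds with probability $\theta$. A known background node, which is always active, succeeds with probability $\theta_0$. Thus
\[
\Pb(y=\infty\mid t_1,\dots,t_p)=(1-\theta_0)(1-\theta)^{\sum_{i\in\pi}\one[t_i\neq\infty]} .
\]
The \emph{Park--Honorio ensemble} is the case
\begin{equation}\label{eq:ph}
q=\theta_0,\qquad \theta=1-\theta_0^{1/k}.
\end{equation}
We write $L=\log(1/\theta_0)$, so that $\theta<\min\{1,L/k\}$ in this ensemble.

The set $\pi$ is uniform over the $\binom pk$ possibilities. The learner knows the parameters, receives a dataset $S$ of $n$ independent samples, and returns $\hat\pi$. Let $P_e(n)$ be the smallest value of $\Pb[\hat\pi\ne\pi]$ over all learners. It is nonincreasing in $n$ and is attained by maximum likelihood. We write $\pi-i+j$ for $(\pi\setminus\{i\})\cup\{j\}$. For fixed $\pi$, we write $\mathcal P_\pi$ for the law of one sample and $I=\mathbb I(\bm t_\pi;y)$ for the mutual information between the parents and the child.

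\subsection{Lower Bounds with Fano's inequality}
The following lemma replaces the bound $L$ on the information in one sample, used in \cite{park}, by $\theta L$.

\begin{lemma}\label{lem:kl}
Under \eqref{eq:ph}, for $i\in\pi$ and $j\notin\pi$,
\[
I/k\le \KL(\mathcal P_\pi\|\mathcal P_{\pi-i+j})\le \theta L/k .
\]
\end{lemma}
\begin{proof}
The parents are independent, so the chain rule gives $I\le k\,\mathbb I(t_i;y\mid\bm t_{\pi-i})$. The law of $y$ given $\bm t_{\pi-i}$ is the average over $t_j$ of its conditional law under $\pi-i+j$. Convexity of the divergence now gives the first inequality.

For the second, condition on $\bm t_{\pi-i}$. Let $z\le1-\theta_0$ be the probability that these parents and the background node all fail. The two laws of $y$ differ only when exactly one of $i,j$ is active. Each of these two cases has probability $q(1-q)\le\theta_0$, and their divergences sum to
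\[
z\theta\log\Big(1+\frac{\theta}{(1-z)(1-\theta)}\Big)\le\frac{\theta}{\theta_0}\log\Big(1+\frac{\theta}{1-\theta}\Big)=\frac{\theta L}{k\theta_0}.
\]
Here we used $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$.
\end{proof}

\begin{theorem}\label{thm:fano}
In the Park--Honorio ensemble with any $\theta_0\in(0,1)$ and $1\le k<p$, every learner fails with probability at least $1/2$ whenever
\[
n\le\frac{1}{2\theta L}\max\Big\{k\log\frac pk-2\log2,\ \ k\log\frac{p-k+1}{4}\Big\}.
\]
\end{theorem}
\begin{proof}
For a hypothesis that is uniform on $M$ values and has mutual information $J$ with the data, Fano's inequality \cite{cover} bounds the error below by $1-(J+\log2)/\log M$. The candidates' times are independent of $\pi$, so $\mathbb I(\pi;S)\le nH(y)-nH(y\mid\bm t_\pi)=nI\le n\theta L$. With $\binom pk\ge(p/k)^k$, this gives the first term.

Next, reveal a uniformly chosen set of $k-1$ parents. The last parent is uniform on $p-k+1$ nodes. Mutual information is at most the largest pairwise divergence \cite{yu}, so now $J\le n\theta L/k$. This gives the second term.
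\end{proof}

The first term is exactly $1/\theta$ times the bound in \cite[Theorem 2]{park}. For fixed $\theta_0$, the second is $\Omega(k^2\log p)$ for all $k\le p/2$.

\subsection{Boundedness of Influence}\label{sec:cond}
From now on $p\to\infty$, $1\le k\le p/2$, and the model may depend on $p$. The letters $c,K$ denote positive constants that do not depend on $p$ or $k$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Kb$, and $a\sim b$ for $a/b\to1$. ``With high probability'' means with probability tending to one. By symmetry, we may fix $\pi$ when analyzing likelihoods.

We use notation that also covers continuous time. The times $t_1,\dots,t_p$ are independent with a common law $\mu$, and $\mu(g)$ means $\int g\,d\mu$. Given the times $x_1,\dots,x_k$ of the parents, $y$ has a positive density $W(y\mid x_1,\dots,x_k)$ with respect to some base measure, symmetric in the $x_i$. Let $W_d(y\mid x_1,\dots,x_d)$ be the result of integrating the other $k-d$ arguments against $\mu$. Let $I_d$ be the mutual information between $d$ parents and the child, so that $I_k=I$. Put
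\[
r(x)=\frac{W_1(y\mid x)}{W_0(y)},\qquad \chi=\E\,\mu\big((r-1)^2\big).
\]
Thus $\chi$ is the $\chi^2$-divergence of the joint law of one parent and the child from the product of its marginals. Finally, $\Delta_ig$ denotes $g$ minus its value when $x_i$ is replaced by $\infty$.

\begin{condition}[Boundedness of influence]\label{cond:main}
There are a constant $B$ and a function $w$ with values in $[0,1]$, which may depend on $p$, such that $\sigma^2:=\mu(w^2)>0$ and
\begin{itemize}
\item[(a)] $|\Delta_1\log W|\le Bw(x_1)$ and $|\Delta_1\Delta_2\log W|\le Bw(x_1)w(x_2)$;
\item[(b)] $k\mu(w)\le B$;
\item[(c)] $\chi\ge\sigma^2/B$.
\end{itemize}
\end{condition}

For the IC model we work in the range
\begin{equation}\label{eq:range}
\theta_0\in(0,1)\text{ fixed},\qquad q,\theta\in(0,1-c],\qquad kq\theta\le K .
\end{equation}
The last requirement keeps the child from being active in almost every cascade. For fixed $\theta_0$, the Park--Honorio ensemble lies in this range.

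\begin{lemma}\label{lem:disc}
Under \eqref{eq:range}, the discrete-time network satisfies Condition~\ref{cond:main} with $w(x)=\theta\one[x\ne\infty]$ and $\sigma^2=q\theta^2$. Moreover,
\begin{equation}\label{eq:chi}
\chi=\frac{q(1-q)\theta^2}{(1-q\theta)^2}\cdot\frac{\rho}{1-\rho},\qquad \rho=(1-\theta_0)(1-q\theta)^k .
\end{equation}
\end{lemma}
\begin{proof}
Regard $W(\infty\mid\bm x)=(1-\theta_0)\prod_i(1-w_i)$ as a function of $w_i=w(x_i)\in[0,\theta]$. Its logarithm is additive, with derivatives bounded by $1/(1-\theta)$. The function $W(2\mid\bm x)=1-W(\infty\mid\bm x)$ is at least $\theta_0$, and its first and mixed second derivatives are bounded by $1$. Those of its logarithm are therefore bounded by $2/\theta_0^2$. Integration gives (a), and (b) is part of \eqref{eq:range}.

For two binary variables, $\chi$ is the squared correlation. We have $\Pb(y=\infty)=\rho$, and switching one parent from inactive to active lowers the probability of $y=\infty$ by $\rho\theta/(1-q\theta)$. This gives \eqref{eq:chi}, and (c) follows because $\rho\ge c$.
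\end{proof}

We can now define the threshold. For a set $C$ of at most $k-1$ candidates, let
\[
R^C(x)=\frac{W(y\mid x,\bm t_C)}{\int W(y\mid x',\bm t_C)\,\mu(dx')},
\]
where any unused arguments of $W$ are set to $\infty$. For a parent $i$, the function $R=R^{\pi-i}$ is the conditional $\mu$-density of $t_i$ given the rest of the sample. Set $\psi(s)=1-\E\,\mu(R^s)$ for real $s$, and
\begin{equation}\label{eq:nstar}
n_1=\frac{k\log(p/k)}{I},\qquad n_2=\inf_{0<s<1}\frac{s\log k+(1-s)\log p}{\psi(s)},\qquad n^*=\max\{n_1,n_2\}.
\end{equation}
Informally, $n_1$ samples carry enough information to describe $\pi$, and $n_2$ samples make the least lucky parent outscore the luckiest non-parent.

Let $v=w+\mu(w)$. We will often use $v\le2$, $\mu(v^2)\le4\sigma^2$ and $k\sigma^2\le B\sup w\le B$.

\begin{lemma}\label{lem:basic}
Condition~\ref{cond:main} implies the following.
\begin{itemize}
\item[(i)] $|\log R^C|\le Kv$, $\ |\log(W_d/W_{d-1})|\le Kv(x_d)$, and $|\log R^C-\log R^{C'}|\le Kv\sum_{i\in C\triangle C'}w(t_i)$.
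\item[(ii)] $\int(W_d/W_0)^2\,d\mu^{\otimes d}\le1+Kk\sigma^2$ for every $y$ and $d\le k$.
\item[(iii)] $\psi(0)=\psi(1)=0$, and $-\psi''\asymp\sigma^2$ on every fixed bounded interval.
\item[(iv)] $I_d\le dI/k$, and $c\sigma^2\le I_1\le I/k\le I_k-I_{k-1}=-\psi'(1)\le K\sigma^2$.
\item[(v)] $n^*\asymp\sigma^{-2}\log p$. If $\log k=o(\log p)$, then $n^*\sim n_1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Both ratios have the form $e^a/\mu(e^a)$ with $|a|\le Bw$. For $R^C$, take $a(x)=\log W(y\mid x,\bm t_C)-\log W(y\mid\infty,\bm t_C)$. For $W_d/W_{d-1}$, note that the first bound in (a) passes from $W$ to $W_d$ by integration. Any two such functions satisfy $|\log\mu(e^a)-\log\mu(e^{a'})|\le e^{2B}\mu(|a-a'|)$. Taking $a'=0$ gives the first two claims. By the second bound in (a), deleting $i$ from $C$ changes $a(x)$ by at most $Bw(x)w(t_i)$. Passing from $C$ to $C'$ through $C\cap C'$ gives the third.

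(ii) The ratio $W_d/W_{d-1}$ has mean one in $x_d$, so by (i) its mean square is at most $1+K\sigma^2$. Integrate $x_d,\dots,x_1$ in turn and use $k\sigma^2\le B$.

(iii) The values at $0$ and $1$ follow from $\mu(R)=1$. By (i),
\[
-\psi''(s)=\E\,\mu(R^s\log^2R)\asymp\E\,\mu\big((R-1)^2\big)\le K\sigma^2 .
\]
Given $y$, the vector $\bm t_{\pi-i}$ has density $W_{k-1}/W_0$, so $\E[R(x)\mid y]=r(x)$. Jensen's inequality gives $\E\,\mu((R-1)^2)\ge\chi\ge\sigma^2/B$.

(iv) By independence, $I_d-I_{d-1}=\mathbb I(x_d;y,x_1,\dots,x_{d-1})$, which is nondecreasing in $d$ by symmetry. The first increment is $\E\,\mu(r\log r-r+1)\ge c\chi$, since $r$ is bounded. The last is $\E\,\mu(R\log R)=-\psi'(1)$, which is at most $K\sigma^2$ by (iii).

(v) By (iii), $\psi(s)\asymp s(1-s)\sigma^2$ on $(0,1)$. Also,
\begin{equation}\label{eq:inf}
\inf_{0<s<1}\Big(\frac{\log k}{1-s}+\frac{\log p}{s}\Big)=\big(\sqrt{\log k}+\sqrt{\log p}\big)^2 .
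\end{equation}
Hence $n_2\asymp\sigma^{-2}\log p$, while $n_1\le K\sigma^{-2}\log p$ by (iv). For small fixed $\gamma>0$, (iii) and (iv) give $\psi(1-\gamma)\ge\gamma(1-K\gamma)I/k$. If $\log k=o(\log p)$, it follows that $n_2\le(1+o(1))n_1/(1-K\gamma)$. Now let $\gamma\to0$.
\end{proof}

\subsection{Sharp Threshold with Likelihood Ratios}
We need one lemma for hypotheses far from $\pi$ and one for hypotheses close to it. Index the samples by $m=1,\dots,n$. For $|C|\le k$, let
\[
\ell(C)=\sum_{m}\log\frac{W_{|C|}(y^{(m)}\mid\bm t_C^{(m)})}{W_0(y^{(m)})} .
\]
Maximum likelihood maximizes $\ell$ over the sets of size $k$.

\begin{lemma}\label{lem:global}
Assume Condition~\ref{cond:main} and $n\asymp n^*$, and put $\xi=k(\log p)^{3/4}$. With high probability,
\begin{align}
|\ell(D)-nI_{|D|}|&\le\xi&&\text{for all }D\subseteq\pi,\label{eq:g1}\\
\ell(C)&\le nI-|C\setminus\pi|\Big(\frac{nI}k-\log\frac pk\Big)+2\xi&&\text{for all }C\text{ with }|C|\le k.\label{eq:g2}
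\end{align}
\end{lemma}
\begin{proof}
Let $z$ be one summand of $\ell(D)$. Then $\E z=I_{|D|}$ and $\E e^{-z}=1$, and Lemma~\ref{lem:basic}(ii) gives $\E e^z\le1+Kk\sigma^2$. For $|\lambda|\le1$, comparing power series gives $e^{\lambda z}-1-\lambda z\le\lambda^2(e^z+e^{-z}-2)$. Hence $\log\E e^{\lambda(z-\E z)}\le K\lambda^2k\sigma^2$. Take $\lambda=\pm(\log p)^{-1/2}$ and recall that $n\sigma^2\asymp\log p$. By the Chernoff and union bounds, \eqref{eq:g1} fails with probability at most $2^{k+1}\exp(Kk-k(\log p)^{1/4})\to0$.

Now let $h=|C\setminus\pi|$ and $D=C\cap\pi$. The times in $C\setminus D$ are independent of $(y,\bm t_D)$, so $\E e^{\ell(C)-\ell(D)}=1$. For given $h$, there are at most $2^kp^h/h!\le(2e)^k(p/k)^h$ sets $C$. By Markov's inequality, outside an event of probability at most $(k+1)(2e)^ke^{-\xi}\to0$, every $C$ satisfies $\ell(C)\le\ell(D)+h\log(p/k)+\xi$. Combine this with \eqref{eq:g1} and $I_{|D|}\le(k-h)I/k$.
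\end{proof}

For $j\notin C$ and $|C|\le k-1$, define the score
\[
\Lambda_j(C)=\sum_m\log R_m^C\big(t_j^{(m)}\big),
\]
where $R^C_m$ is computed from sample $m$. If $|C|=k-1$, then $\Lambda_j(C)=\ell(C+j)-\ell(C)$. Let $b_j=\one[j\in\pi]$, and let $\G_j$ be the $\sigma$-field generated by all the data except the times of node $j$. Given a sequence $\delta\to0$, call $C$ \emph{admissible for $j$} if $j\notin C$, $|C|\le k-1$ and $|C\triangle\pi|\le\delta k$.

\begin{lemma}\label{lem:local}
Assume Condition~\ref{cond:main}, $n\asymp n^*$ and $k\to\infty$. Let $\lambda,\lambda'$ be bounded deterministic sequences. There are events $G_j\in\G_j$ with $\Pb(\bigcap_{j\le p}G_j)\to1$ such that on $G_j$, for all $C,C'$ admissible for $j$,
\begin{equation}\label{eq:mgf}
\log\E\big[e^{\lambda\Lambda_j(C)+\lambda'\Lambda_j(C')}\,\big|\,\G_j\big]=-n\psi(b_j+\lambda+\lambda')+o(\log p).
\end{equation}
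The bound on the error is deterministic and uniform in $j,C,C'$.
\end{lemma}
\begin{proof}
Given $\G_j$, the times $t_j^{(m)}$ are independent. Their $\mu$-densities are $R_m^{\pi-j}$ if $j\in\pi$, and $1$ otherwise. The left side of \eqref{eq:mgf} is therefore $\sum_m\log\mu(e^{g_m})$, where
\[
g_m=\lambda\log R_m^C+\lambda'\log R_m^{C'}+b_j\log R_m^{\pi-j},
\]
and the last term is absent if $j\notin\pi$. Fix $i_0\in\pi$, and put $R_m=R_m^{\pi-i_0}$ and $s=b_j+\lambda+\lambda'$. Let
\[
U=(C\triangle\pi)\cup(C'\triangle\pi)\cup\{i_0,j\},\qquad u_m=\sum_{i\in U}w\big(t_i^{(m)}\big).
\]
By Lemma~\ref{lem:basic}(i), each logarithm in $g_m$ is bounded by $Kv$ and lies within $Ku_mv$ of $\log R_m$.

Let $\phi(z)=e^z-1-z$. Any $\mu$-density $R'$ with bounded logarithm satisfies $\mu(\log R')=-\mu(\phi(\log R'))$. Therefore
\[
\mu(e^{g_m})-1=\mu\Big(\phi(g_m)-\lambda\phi(\log R_m^C)-\lambda'\phi(\log R_m^{C'})-b_j\phi(\log R_m^{\pi-j})\Big).
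\]
The same identity holds for $\mu(R_m^s)-1$, with every density replaced by $R_m$. On bounded intervals, $|\phi(z)-\phi(z')|\le K(|z|+|z'|)|z-z'|$. Hence both $\mu(e^{g_m})-1$ and $\mu(R_m^s)-1$ are $\mathcal O(\sigma^2)$, and they differ by $\mathcal O(u_m\sigma^2)$. Since $\sigma^2\le B/k\to0$,
\[
\sum_m\log\mu(e^{g_m})=\sum_m\big(\mu(R_m^s)-1\big)+\mathcal O(n\sigma^4)+\mathcal O\Big(\sigma^2\sum_mu_m\Big).
\]

The first sum on the right depends on $j,C,C'$ only through the two possible values of $s$. Its terms are i.i.d., have mean $-\psi(s)$, and are bounded by $K\sigma^2$. By Chebyshev's inequality, it equals $-n\psi(s)+o(\log p)$ with high probability. Next, $n\sigma^4=o(\log p)$.

For the last term, $e^w\le1+2w$ and (b) give $\E\exp(\sum_mw(t_i^{(m)}))\le e^{2Bn/k}$. Also $n/k\ge c\log p$. So with probability at least $1-1/p$, every candidate $i$ satisfies $\sum_mw(t_i^{(m)})\le2Bn/k+2\log p\le Kn/k$. Then $\sigma^2\sum_mu_m\le Kn\sigma^2(2\delta k+2)/k=o(\log p)$ for all $j,C,C'$ at once.

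Thus \eqref{eq:mgf} holds with high probability for all $j,C,C'$, with a common deterministic error bound. Let $G_j$ be the event that this bound holds for node $j$ and all its admissible sets. It belongs to $\G_j$ because the left side of \eqref{eq:mgf} is $\G_j$-measurable.
\end{proof}

We will apply Lemma~\ref{lem:local} to finitely many pairs $(\lambda,\lambda')$ at a time, and $G_j$ then denotes the intersection of the corresponding events. We now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le k\le p/2$ and assume Condition~\ref{cond:main}. In particular, the model may be any discrete-time network in the range \eqref{eq:range}. With $n^*$ as in \eqref{eq:nstar}, for every fixed $\epsilon\in(0,1)$,
\[
P_e(n)\to0\quad\text{if }n\ge(1+\epsilon)n^*,\qquad\qquad P_e(n)\to1\quad\text{if }n\le(1-\epsilon)n^* .
\]
\end{theorem}
\begin{proof}
By monotonicity, we may take $n=\lceil(1+\epsilon)n^*\rceil$ in the first claim and $n=\lfloor(1-\epsilon)n^*\rfloor$ in the second. Then $n\sigma^2\asymp nI/k\asymp\log p$. It suffices to prove each limit along some subsequence of any given subsequence. Steps 1 and 2 prove the first claim, and Steps 3 to 6 prove the second.

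\emph{Step 1: approximate recovery.}
We may assume that $k$ is constant or tends to infinity. Since $n\ge(1+\epsilon)n_1$,
\[
\frac{nI}{k}-\log\frac pk\ge\frac{\epsilon}{1+\epsilon}\cdot\frac{nI}k\ge c\log p .
\]
Work on the event of Lemma~\ref{lem:global}. The maximum likelihood estimate satisfies $\ell(\hat\pi)\ge nI-\xi$, so $|\hat\pi\setminus\pi|\le3\xi/(c\log p)$. For constant $k$ this is eventually below one, and we are done.

Let $k\to\infty$. For each $j$, let $C_j$ maximize $\ell$ over the sets of size $k-1$ that avoid $j$, with ties broken in a fixed order. Then $C_j$ is $\G_j$-measurable. Comparing it with a subset of $\pi$ gives $\ell(C_j)\ge nI_{k-1}-\xi\ge nI-K\log p-\xi$. By \eqref{eq:g2}, $|C_j\setminus\pi|\le K(1+\xi/\log p)=o(k)$. So for a suitable $\delta\to0$, with high probability every $C_j$ is admissible for $j$.

\emph{Step 2: testing each node.}
Since $n\ge(1+\epsilon)n_2$, some $s_*\in(0,1)$ satisfies $n\psi(s_*)\ge(1+\epsilon/2)(s_*\log k+(1-s_*)\log p)$. The function
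\[
\frac{\psi(s)}{1-s}=-\int_0^1\psi'\big(s+u(1-s)\big)\,du
\]
is $K\sigma^2$-Lipschitz on $(0,1)$. So for a small constant $\gamma>0$, the point $s=\min\{s_*,1-\gamma\}$ satisfies $\frac{n\psi(s)}{1-s}\ge\frac{s}{1-s}\log k+(1+\frac\epsilon4)\log p$. Hence
\[
n\psi(s)\ge s\log k+(1-s)\log p+\tfrac14\gamma\epsilon\log p .
\]
Output $\hat\pi=\{j:\Lambda_j(C_j)>\log(p/k)\}$. Apply \eqref{eq:mgf} with $\lambda=s-b_j$ and $\lambda'=0$, on the $\G_j$-measurable event that $G_j$ holds and $C_j$ is admissible. By Markov's inequality, the conditional probability of misclassifying $j$ is at most $(k/p)^{s-b_j}e^{-n\psi(s)}p^{o(1)}$. Summing over $j$,
\[
\Pb[\hat\pi\ne\pi]\le o(1)+2k^sp^{1-s}e^{-n\psi(s)}p^{o(1)}\to0 .
\]

\emph{Step 3: failure below $n_1$.}
Now let $n=\lfloor(1-\epsilon)n^*\rfloor$, and suppose first that $n\le(1-\epsilon/2)n_1$. The law of the data under $\pi$ has density $e^{\ell(\pi)}$ with respect to a fixed law, in which $y$ is independent of the candidates. Averaging over $\pi$, any learner satisfies
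\[
\Pb[\hat\pi=\pi]\le\Pb[\ell(\pi)>nI+\xi]+e^{nI+\xi}\Big/\binom pk .
\]
This tends to zero by \eqref{eq:g1}, because $\log\binom pk\ge n_1I\ge(1+\epsilon/2)nI$ and $\xi=o(nI)$.

We may therefore assume that $n>(1-\epsilon/2)n_1$ and that $\log k/\log p$ has a limit $\alpha$. Then $n^*=n_2$, and $\alpha>0$ by Lemma~\ref{lem:basic}(v). We will show that a single swap improves the likelihood of $\pi$.

\emph{Step 4: two score levels.}
Since $k\ge2$, the infimum defining $n_2$ is attained at some $s\in(0,1)$. At this point $n_2\psi(s)=s\log k+(1-s)\log p$ and $n_2\psi'(s)=\log(k/p)$. With $N_0=p$ and $N_1=k$, these equations give
\[
n_2\big[\psi(s)-(s-b)\psi'(s)\big]=\log N_b,\qquad b\in\{0,1\}.
\]
Let $\gamma>0$ be a small constant; the constants $c,K$ below do not depend on it. Put
\[
s_0=s+\gamma,\qquad s_1=s-\gamma,\qquad\lambda_b=s_b-b,\qquad\tau_b=-n\psi'(s_b).
\]
Lemma~\ref{lem:basic}(iii) gives
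\begin{equation}\label{eq:levels}
\tau_0-\tau_1\ge c\gamma\log p,\qquad n\psi(s_b)+\lambda_b\tau_b\le(1-\epsilon)\log N_b+K\gamma\log p .
\end{equation}
Fix $A_1\subset\pi$ of size $\lceil k/\log p\rceil$, and let $A_0=\pi^c$, so that $|A_b|=N_bp^{-o(1)}$. Take $\delta=|A_1|/k$ and $C_0=\pi\setminus A_1$. Then $C_0$ is admissible for all $j\in A_0\cup A_1$. For $j\in A_b$, define
\[
E_j=\big\{|\Lambda_j(C_0)-\tau_b|\le\gamma^2\log p\big\}.
\]

\emph{Step 5: both levels are reached.}
Fix $j\in A_b$, and let $Q$ be the conditional law given $\G_j$, tilted by $e^{\lambda_b\Lambda_j(C_0)}$. For a constant $\eta\in(0,1)$, \eqref{eq:mgf} and Taylor's theorem give, on $G_j$,
\[
\log\E_Q\,e^{\pm\eta(\Lambda_j(C_0)-\tau_b)}=-n\big[\psi(s_b\pm\eta)-\psi(s_b)\mp\eta\psi'(s_b)\big]+o(\log p)\le(K\eta^2+o(1))\log p .
\]
With $\eta=\gamma^2/(2K)$, Markov's inequality yields $Q(E_j)\ge1/2$ for large $p$. Undoing the tilt and using \eqref{eq:levels}, we obtain on $G_j$
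\[
\Pb(E_j\mid\G_j)\ge\tfrac12\exp\big(-n\psi(s_b)-\lambda_b\tau_b-|\lambda_b|\gamma^2\log p-o(\log p)\big)\ge a_b:=N_b^{\epsilon-1}p^{-K\gamma}.
\]
Since $\alpha>0$, we have $a_b|A_b|\to\infty$ when $\gamma$ is small.

Let $Z$ count the nodes $j\in A_b$ for which $E_j$ occurs. For $j'\ne j$ in $A_b$, the event $E_{j'}$ belongs to $\G_j$, because $j\notin C_0$. Hence
\[
1\ge\Pb(Z=1)\ge\sum_{j\in A_b}\Pb\Big(E_j\cap G_j\cap\bigcap_{j'\in A_b\setminus\{j\}}E_{j'}^c\Big)\ge a_b|A_b|\;\Pb\Big(\{Z=0\}\cap\bigcap_jG_j\Big).
\]
So with high probability there are $i\in A_1$ and $j\in A_0$ for which $E_i$ and $E_j$ both occur.

\emph{Step 6: the swap.}
Let $i\in A_1$ and $j\in A_0\cup\{i\}$ be arbitrary. Both $C_0$ and $\pi-i$ are admissible for $j$. Apply \eqref{eq:mgf} with $\lambda=-\lambda'=\pm3/\gamma^2$, and recall that $\psi(b_j)=0$. This gives
\[
\Pb\big(G_j\cap\{|\Lambda_j(C_0)-\Lambda_j(\pi-i)|>\gamma^2\log p\}\big)\le2p^{-3+o(1)} .
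\]
There are at most $p^2$ pairs, so with high probability all these differences are at most $\gamma^2\log p$. The pair found in Step 5 then satisfies
\[
\ell(\pi-i+j)-\ell(\pi)=\Lambda_j(\pi-i)-\Lambda_i(\pi-i)\ge(c\gamma-4\gamma^2)\log p>0
\]
for small $\gamma$. Thus maximum likelihood fails with high probability, and $P_e(n)\to1$.
\end{proof}

\subsection{Explicit Thresholds and a Linear-time Algorithm}
Step 1 above uses exhaustive search. When edges are weak, it is enough to test each candidate on its own. The \emph{marginal rule} returns $\{j:\ell(\{j\})>\log(p/k)\}$ and uses $np$ evaluations of $r$. In group testing it is known as separate decoding of items \cite{scarlett18}.

\begin{theorem}\label{thm:weak}
Under Condition~\ref{cond:main}, the marginal rule recovers $\pi$ with high probability from $\mathcal O(n^*)$ samples. If also $\sup w\to0$, then $I\sim k\chi/2$,
\[
n^*\sim\frac{2}{\chi}\big(\sqrt{\log k}+\sqrt{\log p}\big)^2,
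\]
and the marginal rule succeeds with high probability whenever $n\ge(1+\epsilon)n^*$.
\end{theorem}
\begin{proof}
Suppose that $\sup w\to0$, so that $k\sigma^2\to0$. Fix $x$ and $y$. By Lemma~\ref{lem:basic}(i), changing one of the other parents' times from $z$ to $z'$ changes $R(x)$ by at most $Kv(x)(w(z)+w(z'))$. The Efron--Stein inequality bounds the variance of $R(x)$ under $\mu^{\otimes(k-1)}$ by $Kv(x)^2k\sigma^2$. By Lemma~\ref{lem:basic}(ii), the law of these times given $y$ is within total variation distance $K\sqrt{k\sigma^2}$ of $\mu^{\otimes(k-1)}$. Since $|R(x)-1|\le Kv(x)$, we get $\Var(R(x)\mid y)\le Kv(x)^2\sqrt{k\sigma^2}$. Together with $\E[R(x)\mid y]=r(x)$, this gives
\[
\E\,\mu\big((R-1)^2\big)=\chi+o(\sigma^2)\sim\chi .
\]
Both $R$ and $r$ tend to $1$ uniformly. Hence $-\psi''\sim\chi$ and $\psi(s)\sim s(1-s)\chi/2$, uniformly on $(0,1)$. Likewise $I_1\sim-\psi'(1)\sim\chi/2$, so $I\sim k\chi/2$ and $n_1\sim2\log(p/k)/\chi$. The formula for $n^*$ follows from \eqref{eq:inf}.

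For the marginal rule, put $\psi_0(s)=1-\E\,\mu(r^s)$. Then $\E e^{(s-b_j)\ell(\{j\})}=(1-\psi_0(s))^n$, so the error probability is at most $2k^sp^{1-s}e^{-n\psi_0(s)}$ for $s\in(0,1)$. As for $\psi$, we have $\psi_0(1/2)\ge c\chi$ in general, which gives the first claim. When $\sup w\to0$, we have $\psi_0(s)\sim s(1-s)\chi/2$ uniformly. Take $a=\sqrt{\log2k}$, $b=\sqrt{\log p}$ and $s=b/(a+b)$. For $n\ge(1+\epsilon)n^*$, the error is then at most $2e^{-(\epsilon-o(1))ab}\to0$.
\end{proof}

\begin{corollary}[Park--Honorio ensemble]\label{cor:ph}
Fix $\theta_0\in(0,1)$ and assume \eqref{eq:ph}. For every sequence $1\le k\le p/2$, the threshold satisfies $n^*\sim k(\sqrt{\log k}+\sqrt{\log p})^2/I$. If $k\to\infty$, then
\[
n^*\sim\frac{2(1-\rho_0)}{\rho_0\,\theta_0(1-\theta_0)L^2}\;k^2\big(\sqrt{\log k}+\sqrt{\log p}\big)^2,\qquad\rho_0=(1-\theta_0)\theta_0^{\theta_0},
\]
and the marginal rule attains it.
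\end{corollary}
\begin{proof}
By passing to subsequences, assume that $k$ is constant or tends to infinity. The first case is Lemma~\ref{lem:basic}(v). In the second, $k\theta\to L$ and $\rho\to\rho_0$ in \eqref{eq:chi}, and Theorem~\ref{thm:weak} applies.
\end{proof}

For $\theta_0=1/2$ the leading constant is about $30.4$. In the range \eqref{eq:range} we always have $n^*\asymp\log p/(q\theta^2)$. So the order $k\log p$ occurs exactly when $\theta\asymp1$ and $q\asymp1/k$. The next result gives the constant in that regime; the IC model is the case $z_a=(1-\theta_0)(1-\theta)^a$.

\begin{corollary}[Strong edges]\label{cor:strong}
Let $k\to\infty$ and $q=\nu/k$ with $\nu>0$ fixed, and let $N$ be Poisson with mean $\nu$. Suppose that the child stays inactive with probability $z_a$ when $a$ parents are active. Assume that $(z_a)$ is a fixed sequence bounded away from $0$ and $1$, with $\E z_{N+1}\ne\E z_N$. Then Theorem~\ref{thm:main} applies, and in \eqref{eq:nstar}
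\[
I\to H_2(\E z_N)-\E H_2(z_N),\qquad\psi(s)\sim\frac\nu k\,\E\big[1-z_{N+1}^sz_N^{1-s}-(1-z_{N+1})^s(1-z_N)^{1-s}\big]
\]
uniformly in $s\in(0,1)$, where $H_2$ is the binary entropy.
\end{corollary}
\begin{proof}
Since $\log W$ is bounded, (a) and (b) hold with $w=\one[x\ne\infty]$. The number of active parents converges in law to $N$. This gives the limit of $I$, and also $\chi\asymp q(\E z_{N+1}-\E z_N)^2$, which is (c). Next, $R(\infty)=1+\mathcal O(q)$, so $-\psi''(s)=q\,\E[R(1)^s\log^2R(1)]+\mathcal O(q^2)$. Here $R(1)$ is within $\mathcal O(q)$ of $W(y\mid1,\bm t_{\pi-i})/W(y\mid\infty,\bm t_{\pi-i})$. Hence the second derivatives of the two sides of the claimed equivalence have ratio tending to one, uniformly on $[0,1]$. Both sides vanish at $0$ and $1$, and the claim follows.
\end{proof}

\section{Ensemble of Continuous-time Diffusion Networks}
Theorems~\ref{thm:main} and~\ref{thm:weak} use only Condition~\ref{cond:main}. We now verify it in continuous time, and then turn to general graphs.

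\subsection{A two-layer network}
In the continuous-time ensemble of \cite{park}, activations occur as in discrete time. Active candidates then draw a time in $[0,T]$, and an active child draws one in $[T,2T]$. Take the density of these times to be the same for all $\pi$, as in the exponential example of \cite{park}. The activation indicators are then a sufficient statistic, so $P_e(n)$ equals its discrete-time value. Theorem~\ref{thm:fano} and Corollary~\ref{cor:ph} therefore hold unchanged. In particular, when $k\to\infty$, every algorithm that uses $\mathcal O(k\log p)$ samples fails with probability tending to one.

We also treat the \emph{first-passage} model, in which the times do carry information. Let $\mu$ be any law on $[0,T]\cup\{\infty\}$ with $\mu([0,T])=q$. An active parent succeeds with probability $\theta$, after a delay with density $f$. The background node succeeds with probability $\theta_0$, at a time with density $f_0$. The child's time $y$ is the earliest arrival, recorded as $\infty$ if it exceeds $2T$.

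Let $F,F_0$ be the distribution functions, with $f=F=0$ on $[-\infty,0)$. Define the hazard rates $h=\theta f/(1-\theta F)$ and $h_0=\theta_0f_0/(1-\theta_0F_0)$. The probability of no arrival by time $u$ is $\Phi(u\mid\bm x)=(1-\theta_0F_0(u))\prod_i(1-\theta F(u-x_i))$. Thus
\[
W(\infty\mid\bm x)=\Phi(2T\mid\bm x),\qquad W(u\mid\bm x)=\Phi(u\mid\bm x)\Big(h_0(u)+\sum_ih(u-x_i)\Big),\quad u\in[0,2T].
\]

\subsection{Boundedness of Transmission Functions}
We use a variant of the boundedness condition of \cite{park}. Only the background density needs a lower bound, so $f$ may be exponential or Rayleigh, for example.

\begin{condition}[Boundedness of transmission functions]\label{cond:trans}
The horizon $T$ and the densities $f,f_0$ do not depend on $p$. Moreover $F(T)>0$, $f\le\kappa_2<\infty$, and $f_0\ge\kappa_1>0$ on $[0,2T]$.
\end{condition}

\subsection{Sharp Threshold with Likelihood Ratios}
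\begin{lemma}\label{lem:cont}
Under \eqref{eq:range} and Condition~\ref{cond:trans}, the first-passage model satisfies Condition~\ref{cond:main} with $w(x)=\theta\one[x\ne\infty]$.
\end{lemma}
\begin{proof}
The function $\log\Phi$ is additive in the parents, and $|\Delta_i\log\Phi|\le w(x_i)/(1-\theta)$. Put $h_i=h(u-x_i)\le\kappa_2w(x_i)/(1-\theta)$. The first and mixed second differences of $\log(h_0+\sum_ih_i)$ are bounded by $h_1/h_0$ and $h_1h_2/h_0^2$. Since $h_0\ge\theta_0\kappa_1$, this proves (a). Part (b) is contained in \eqref{eq:range}.

The indicators of $t_i\ne\infty$ and $y\ne\infty$ follow the discrete-time model, with background probability $\theta_0F_0(2T)$ and an edge probability in $[\theta F(T),\theta]$. Passing to indicators cannot increase a $\chi^2$-divergence, so (c) follows from Lemma~\ref{lem:disc}.
\end{proof}

\begin{theorem}\label{thm:cont}
Under \eqref{eq:range} and Condition~\ref{cond:trans}, the first-passage model has a sharp threshold, in the sense of Theorem~\ref{thm:main}, at $n^*\asymp\log p/(q\theta^2)$. Suppose further that $\mu$ is fixed, $k\to\infty$ and $k\theta\to a\in(0,\infty)$. Then the marginal rule attains the threshold, and
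\[
n^*\sim\frac{2k^2}{a^2V}\big(\sqrt{\log k}+\sqrt{\log p}\big)^2,\qquad V=\int_0^{2T}\frac{\Var_{x\sim\mu}f(u-x)}{H(u)}\,e^{-\int_0^uH}\,du,
\]
where $H=h_0+a\bar f$ and $\bar f(u)=\int f(u-x)\,\mu(dx)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cont} and Theorems~\ref{thm:main} and~\ref{thm:weak}, it remains to show that $\chi/\theta^2\to V$. Let $\bar F(u)=\int_0^u\bar f$ and $\bar h=\theta\bar f/(1-\theta\bar F)$. For $y=u\le2T$,
\[
r(x)=\frac{1-\theta F(u-x)}{1-\theta\bar F(u)}\Big(1+\frac{h(u-x)-\bar h(u)}{h_0(u)+k\bar h(u)}\Big).
\]
For $y=\infty$, $r(x)$ is the first factor at $u=2T$. Fix $x$, and put $g(u)=f(u-x)-\bar f(u)$, $G(u)=\int_0^ug$ and $\Psi(u)=e^{-\int_0^uH}$. Then $(r-1)/\theta$ converges boundedly to $g/H-G$ on $[0,2T]$, and to $-G(2T)$ at $\infty$. The law of $y$ converges in total variation to the law with density $H\Psi$ and an atom $\Psi(2T)$ at $\infty$. Since $(G^2\Psi)'=2Gg\Psi-G^2H\Psi$,
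\[
\int_0^{2T}\Big(\frac gH-G\Big)^2H\Psi\,du+G(2T)^2\Psi(2T)=\int_0^{2T}\frac{g^2\Psi}{H}\,du .
\]
Integrating over $x$ gives $V$.
\end{proof}

\begin{corollary}[Exponential distribution]
Assume \eqref{eq:ph} with $\theta_0$ fixed and $k\to\infty$. Let active candidates start at time zero, and let $f(u)=f_0(u)=\lambda e^{-\lambda u}$. Then Theorem~\ref{thm:cont} holds with $a=L$ and
\[
V=(1-\theta_0)\int_0^{1-e^{-2\lambda T}}\frac{(1-\theta_0z)^2\,\theta_0^{\theta_0z}}{1+L(1-\theta_0z)}\,dz .
\]
\end{corollary}
\begin{proof}
The variance is $\theta_0(1-\theta_0)f^2$. Also $H=\theta_0f\,(L+1/(1-\theta_0F))$ and $\Psi=(1-\theta_0F)\theta_0^{\theta_0F}$. Substitute $z=F(u)$.
\end{proof}

\subsection{Matching Bounds for General Graphs}
Lastly, we show that the order $k^2\log p$ is also achievable on arbitrary graphs. Fix known constants $q\in(0,1)$, $\kappa\ge1$ and $0<\beta\le1/(8\kappa)$. Let $\tau>0$ be a known time, which may depend on $k$.

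Let $\mathcal N(p,k)$ be the following class of networks. The graph is any directed graph on $p$ nodes with at most $k$ parents per node. Each node is a seed, active at time zero, with probability $q$. Each node $i$ has an outside arrival time $e_i\in(0,\infty]$, and each edge has a delay $d_{ji}\in(0,\infty]$. All these variables are independent. A non-seed activates at its earliest arrival, from outside or along an edge. The laws of $e_i$ and $d_{ji}$ are unknown, and are subject only to
\[
\Pb(e_i\le\tau)\le\frac18,\qquad\frac{\beta}{\kappa k}\le\Pb(d_{ji}\le\tau)\le\frac\beta k .
\]
Nothing is assumed after time $\tau$, so a cascade may reach the whole graph. For example, exponential delays with rates in $[\lambda,\kappa\lambda]$ qualify when $1-e^{-\kappa\lambda\tau}=\beta/k$. No incoherence condition is needed. We do rely on independent seeds, so the single-source setting of \cite{abrahao,daneshmand} is not covered. The test below adapts the discrete-time seed comparison of Zhang et al.\ \cite{zhang}.

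\begin{theorem}\label{thm:general}
Let $g=q(1-q)^2\beta/(\kappa k)$. From $n\ge54g^{-2}\log p$ samples, the edge set of every network in $\mathcal N(p,k)$ can be recovered in time $\mathcal O(np^2)$ with probability at least $1-1/p$. Conversely, there is a constant $c>0$ such that if $k\le(p-1)/2$ and $n\le ck^2\log p$, the worst-case error probability of every learner tends to one.
\end{theorem}
\begin{proof}
For $j\ne i$, declare $(j,i)$ an edge if the sample mean of $Z=(\one[t_j=0]-q)\one[t_i\le\tau]$ exceeds $g/3$. Call $j$ pivotal if, with all other randomness fixed, $t_i\le\tau$ holds when $j$ is a seed and fails when it is not. Adding a seed can only decrease activation times, so $\E Z=q(1-q)\Pb(j\text{ is pivotal})$.

Suppose that $(j,i)$ is an edge. Then $j$ is pivotal if $i$ is not a seed, $d_{ji}\le\tau$, $\min\{e_i,e_j\}>\tau$, and every other edge entering $i$ or $j$ has delay above $\tau$. Hence $\E Z\ge g(1-\frac14-2\beta)\ge g/2$.

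Suppose that $(j,i)$ is not an edge. If $j$ is pivotal, then $i$ is not a seed, and some simple path of $l\ge2$ edges from $j$ to $i$ has all its delays at most $\tau$. Tracing back from $i$ shows that there are at most $k^{l-1}$ paths of length $l$. Hence
\[
\E Z\le q(1-q)^2\sum_{l\ge2}k^{l-1}\Big(\frac\beta k\Big)^l=q(1-q)^2\frac{\beta^2}{k(1-\beta)}\le\frac g7 .
\]
Since $Z\in[-q,1-q]$, Hoeffding's inequality bounds the total error by $p^2e^{-2n(g/6)^2}\le1/p$.

For the converse, rescale time so that $\tau=2T=1$. Take the first-passage network with $p-1$ candidates that start at time zero when active, $\theta=\beta/k$, $\theta_0=1/8$, and $f=f_0$ uniform on $[0,1]$. View the background node as the child's outside arrival. This network belongs to $\mathcal N(p,k)$ once the child is also made a seed with probability $q$. A learner can simulate that change, so it cannot help. Theorem~\ref{thm:cont} now gives the claim.
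\end{proof}

\section{Conclusion}
Recovery in two-layer diffusion networks has a sharp threshold, given by \eqref{eq:nstar} in both discrete and continuous time. For the Park--Honorio ensemble it is of order $k^2\log p$, at least a factor of order $k$ above the earlier bound, and for growing $k$ a linear-time rule attains it. The same order is minimax on arbitrary continuous-time graphs with independent seeds and comparable edges.

Three questions remain. Condition~\ref{cond:main} excludes unbounded likelihood ratios, which arise when there is no background activation. For strong edges, we attain the exact constant only by exhaustive search. For general graphs, we have found the order of the minimax sample complexity but not its constant.

\begin{thebibliography}{99}\small
\bibitem{abrahao} B. Abrahao, F. Chierichetti, R. Kleinberg and A. Panconesi. Trace complexity of network inference. \emph{KDD}, 2013.
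\bibitem{arpino} G. Arpino, N. Grometto and A. S. Bandeira. Group testing in the high dilution regime. arXiv:2102.01200, 2021.
\bibitem{atia} G. Atia and V. Saligrama. Boolean compressed sensing and noisy group testing. \emph{IEEE Trans. Inf. Theory}, 58(3), 2012.
\bibitem{butucea} C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 46(5), 2018.
\bibitem{chen} J. Chen and J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884, 2024.
\bibitem{cheng} X. Cheng, S. Jaggi and Q. Zhou. Generalized group testing. arXiv:2102.10256, 2021.
\bibitem{coja} A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien and O. Scheftelowitsch. Noisy group testing via spatial coupling. arXiv:2402.02895, 2024.
\bibitem{cover} T. Cover and J. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
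\bibitem{daneshmand} H. Daneshmand, M. Gomez-Rodriguez, L. Song and B. Sch\"olkopf. Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. \emph{ICML}, 2014.
\bibitem{ghoshal} A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. \emph{AISTATS}, 2017.
\bibitem{gomez11} M. Gomez-Rodriguez, D. Balduzzi and B. Sch\"olkopf. Uncovering the temporal dynamics of diffusion networks. \emph{ICML}, 2011.
\bibitem{gomez10} M. Gomez-Rodriguez, J. Leskovec and A. Krause. Inferring networks of diffusion and influence. \emph{KDD}, 2010.
\bibitem{hajek} B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inf. Theory}, 63(8), 2017.
\bibitem{hofstad} R. van der Hofstad, N. M\"uller and C. Riddlesden. An information-theoretic analysis of threshold group testing. arXiv:2606.11353, 2026.
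\bibitem{kempe} D. Kempe, J. Kleinberg and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{malyutov} M. B. Malyutov. The separating property of random matrices. \emph{Math. Notes}, 23(1), 1978.
\bibitem{netrapalli} P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. \emph{SIGMETRICS}, 2012.
\bibitem{park} K. Park and J. Honorio. Information-theoretic lower bounds for recovery of diffusion network structures. \emph{ISIT}, 2016. arXiv:1601.07932.
\bibitem{pouget} J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: a sparse recovery framework. \emph{ICML}, 2015.
\bibitem{scarlett17} J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inf. Theory}, 63(1), 2017.
\bibitem{scarlett18} J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. \emph{IEEE J. Sel. Topics Signal Process.}, 12(5), 2018.
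\bibitem{yu} B. Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
\bibitem{zhang} Z. Zhang, W. Chen, X. Sun and J. Zhang. Network inference and influence maximization from samples. arXiv:2106.03403, 2021.
\end{thebibliography}
\end{document}
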